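# Getting Lost in Space Is Persistence Thresholding: Fuzzy Mode-Seeking at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random walk on a large neighborhood graph forgets its starting point before it hits a prescribed vertex. As a result, fuzzy mode-seeking with single points as targets, Laplacian learning with few labels and the commute distance all degenerate. We show that this degeneracy turns into topological simplification when the temperature $\beta$ of the walk of Bonis and Oudot tends to zero. With $n$ points, window size $h$ and one absorbing point per mode, the memberships converge to the ToMATo partition of the density with prominence threshold $\lim\frac\beta2\log(nh^2)$. This follows from an asymptotic solution of the Dirichlet problem, with exact constants, for all local label rates $o(h^2)$: the graph is equivalent to an explicit network on the modes, the saddles and the labels. We also prove a stability inequality for hitting probabilities on arbitrary weighted graphs, sharp up to a constant. It implies that the density only has to be estimated in sup norm, to logarithmic accuracy.

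## 1 Introduction

Mode-seeking defines the clusters of a density $f$ on $\mathbb R^d$ as the basins of attraction of its local maxima; see [1] for its consistency theory. Not every maximum deserves a cluster. The ToMATo algorithm [9] keeps those whose prominence exceeds a threshold and merges the other basins into theirs. The resulting partition can change abruptly under small perturbations of the data.

To soften it, Bonis and Oudot [3] replace the gradient flow by a random walk on the data that imitates
$$dY_t=\tfrac1\beta\nabla\log f(Y_t)\,dt+dB_t.\tag{1}$$
The simplest membership is the probability of reaching one mode before the others, as in Chen, Genovese and Wasserman [10]. But von Luxburg, Radl and Hein [18] showed that such walks get *lost in space*: hitting times and commute distances end up depending on vertex degrees only. Bonis and Oudot therefore run ToMATo first and enlarge each prominent mode into a core of positive volume. They establish convergence at fixed $\beta$. They leave open how to choose $\beta$, and what the entropy of the memberships says about this choice.

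The same obstacle affects Laplacian learning [21], whose output is nearly constant when labels are few [19]. Calder, Slepčev and Thorpe [8] proved that this happens when the fraction of labeled points is much smaller than $h^2$. Known remedies change the exponent of the energy [13], add singular weights around the labels [7], or turn the labels into sources [6]. In these works, as in [3] and [18], the temperature is fixed.

We determine what happens when $\beta\to0$. A walk trapped near a mode $a$ can either find an absorbing vertex there or leave through a saddle $s$. The rates of these two events are roughly proportional to
$$f(a)^{2/\beta}/(nh^2)\qquad\text{and}\qquad f(s)^{2/\beta}.$$
So the walk should miss the mode exactly when the prominence $\log f(a)-\log f(s)$ is below $\frac\beta2\log(nh^2)$. We prove this and identify the whole limit (Theorems 1 and 2). Neither cores nor a preliminary run of ToMATo are needed, and the temperature acquires a precise meaning. We also obtain the entropy curve, a regime in which one label per class suffices, and the term missing from the formula of [18] at low temperature.

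Several ingredients come from metastability theory. The conductance of a saddle is the Eyring–Kramers capacity of [4]. Finite networks of wells appear in [16], testing an equation against a saddle profile is the method of [14], and [17] relates Arrhenius exponents to persistence. Another interpolation between spectral clustering and mode-seeking is studied in [12]. The threshold found here has no counterpart for the diffusion (1), which never hits points when $d\ge2$.

Our stability inequality (Theorem 6) addresses the original motivation of [3]. The closest results we know are the bounds on products of electrical currents in [20] and the formulas for the Fisher information of absorbed walks in [15]. Its proof uses Moser's logarithmic test function.

## 2 The Algorithm

The input is a set $\mathcal X$ of points taken from a sample of size $n$, together with:

- a density estimator $\hat f:\mathcal X\to(0,\infty)$;
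- a kernel $k$, a window size $h>0$ and a temperature $\beta>0$;
- a nonempty set $S\subset\mathcal X$ of absorbing points, with labels $g:S\to[0,1]$.

The algorithm has two steps.

1. Give each pair $x,y\in\mathcal X$ the weight
$$w_{xy}=\frac1{n^2h^{d+2}}\,k\Big(\frac{|x-y|}h\Big)\big(\hat f(x)\hat f(y)\big)^{1/\beta-1}.$$
2. Output the function $u$ that equals $g$ on $S$ and satisfies $\sum_yw_{xy}(u(y)-u(x))=0$ for $x\notin S$.

The power of $\hat f$ is the normalization of [11] that produces the drift in (1). The weights printed in [3] are affine in $\hat f$ instead.

For clustering, $S$ consists of one point $x_a$ near each mode $a$. The membership $\mu_a$ is the output for $g=\mathbf 1_{\{x_a\}}$, that is, the probability that the walk is absorbed at $x_a$.

## 3 Parameters selection

### 3.1 Density estimator, window size and kernel

The interesting temperatures are of order $1/\log n$. At that scale our results require a uniform error $o((\log n)^{-3/2})$ on $\log f$, and nothing about the derivatives of $\hat f$. With a smooth kernel, any window satisfying $h\log n\to0$ and $nh^d\ge n^c$ for some $c>0$ can be used for clustering.

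### 3.2 Temperature parameter

To keep the modes of $\log f$ whose prominence exceeds $\tau$, take
$$\beta=\frac{2\tau}{\log(nh^2)}.\tag{2}$$
If $\tau$ is unknown, plot the entropy of the memberships against $\frac\beta2\log(nh^2)$. By Corollary 3, this curve has a peak at each finite prominence and vanishes elsewhere. Its plateaus are therefore the gaps in the list of prominences.

## 4 Convergence guarantees

Let $d\ge2$, let $X_1,X_2,\dots$ be i.i.d. with density $f$, and put $U=-\log f$. A *mode* is a local minimum of $U$, and a *pass* is a critical point of $U$ of index one. We assume that:

- $f$ is positive, of class $C^3$, and tends to $0$ at infinity;
- $f$ has finitely many critical points, all nondegenerate;
- the two descent lines of $U$ leaving each pass end at modes, called the *endpoints* of the pass.

The last condition holds for Morse–Smale densities. Write $m(x)$ for the mode whose basin contains $x$.

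Fix a compact subset $\Gamma$ of the union of the basins. Fix $t_0$ larger than $\max_\Gamma U$ and than all critical values of $U$, and a closed ball $\Omega$ whose interior contains $\Omega_0=\{U\le t_0\}$. We discard remote outliers by setting $\mathcal X=\{X_1,\dots,X_n\}\cap\Omega$.

The kernel $k:[0,\infty)\to[0,\infty)$ is nonincreasing and vanishes beyond $1$. We normalize it by $\int k(|z|)dz=1$ and put $\sigma=\int k(|z|)z_1^2dz$.

The window $h=h(n)$ is deterministic. The inputs $\beta,\hat f,S,g$ may depend on $n$ and on the data in any way. **Throughout, we assume**
$$\beta\to0,\qquad h/\beta\to0,\qquad\max_{\mathcal X}|\log\hat f-\log f|=o\Big(\frac{\beta}{\sqrt{1/\beta+\log n}}\Big),$$
together with one of the following conditions:

- **(D)** $nh^{d+2}/\log n\to\infty$, and $\sup_y|S\cap B(y,h)|=o(nh^{d+2})$.
- **(S)** $z\mapsto k(|z|)$ is $C^\infty$, $nh^d\beta^2\ge n^\gamma$ for a fixed $\gamma\in(0,1)$, and $|S|$ is bounded.

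Condition (D) is the window condition of [3] with any local label rate $o(h^2)$. Condition (S) allows much sparser graphs. Results 1–5 below hold almost surely, simultaneously for all admissible sequences of inputs.

The **reduced network** $\mathcal N$ has the modes and the points of $S$ as vertices. Each $x\in S$ is joined to $m(x)$ with conductance $\ell_x$, and each pass $s$ joins its endpoints with conductance $\kappa_s$, where
$$\ell_x=\frac{f(x)^{2/\beta-1}}{nh^2},\qquad\kappa_s=\frac\sigma2(\pi\beta)^{d/2-1}\sqrt{\frac{\lambda_1}{\lambda_2\cdots\lambda_d}}\;f(s)^{2/\beta}.$$
Here $-\lambda_1,\lambda_2,\dots,\lambda_d$ are the eigenvalues of $\nabla^2U(s)$, with all $\lambda_i>0$. Let $v$ be the function on $\mathcal N$ that equals $g$ on $S$ and is harmonic at the modes.

**Theorem 1.** *We have*
$$\max_{y\in(\mathcal X\cap\Gamma)\setminus S}|u(y)-v(m(y))|\to0.$$

To state the consequence for clustering, suppose that the critical values of $U$ are distinct. For each mode $a$ other than the global one, let $s_a$ be the pass at which its component of $\{U\le t\}$ first acquires a mode of higher density. Let $a'$ be the endpoint of $s_a$ on the far side from $a$. The *prominence* of $a$ is $p(a)=U(s_a)-U(a)$, and that of the global mode is $\infty$.

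The passes $s_a$ form a spanning tree of the modes. ToMATo with threshold $\tau$, applied to $\log f$, merges the basins along the passes $s_a$ with $p(a)<\tau$. Each resulting group contains exactly one mode of prominence at least $\tau$. We write $r_\tau(m)$ for this mode in the group of $m$.

**Theorem 2.** *Suppose that the critical values are distinct, that $\Gamma$ contains a neighborhood of every mode, and that $S$ consists of one point $x_a\to a$ for each mode $a$. Let $\frac\beta2\log(nh^2)\to\tau\in[0,\infty]$. The following hold uniformly in $y\in(\mathcal X\cap\Gamma)\setminus S$.*

*(a) If $\tau$ is not a finite prominence, then $\mu_{r_\tau(m(y))}(y)\to1$.*

*(b) If $\tau=p(a)<\infty$ for exactly one mode $a$, the same holds unless $r_\tau(m(y))=a$. In that case*
$$\mu_a(y)=q+o(1),\qquad\mu_{r_\tau(a')}(y)=1-q+o(1),\qquad q=\frac{\ell_{x_a}}{\ell_{x_a}+\kappa_{s_a}}.$$

**Corollary 3 (entropy).** *Take $f,\Gamma,S$ as in Theorem 2, with distinct prominences, and suppose that the temperatures (2) are admissible. Let*
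$$H(\tau)=-\frac1n\sum_{y\in\mathcal X\cap\Gamma}\sum_a\mu_a(y)\log\mu_a(y)$$
*be the entropy at temperature (2). Then $H\to0$ uniformly on compact subsets of $(0,\infty)$ containing no prominence. Its maximum over a small neighborhood of a finite $p(a)$ tends to $\log 2$ times the $f$-measure of $\{y\in\Gamma:r_{p(a)}(m(y))=a\}$.*

Labels need not sit at the modes.

**Corollary 4 (one label suffices).** *Let $\frac\beta2\log(nh^2)\to\tau<\infty$. Fix $t$, $\eta>0$ and a component $W$ of $\{U<t\}$. Suppose that $g$ equals a constant $g_W$ on $S\cap W$, and that some $x\in S\cap W$ has $U(x)\le t-\tau-\eta$. Then $u(y)\to g_W$ uniformly over $y\in(\mathcal X\cap\Gamma)\setminus S$ with $m(y)\in W$.*

The commute time is the total weight of the graph times the effective resistance $R$. Let $R_{\mathcal N}$ be the effective resistance between modes in $\mathcal N$.

**Theorem 5.** *Uniformly over distinct $x,y\in\mathcal X\cap\Gamma$,*
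$$R(x,y)=(1+o(1))\Big(\frac1{\ell_x}+\frac1{\ell_y}+R_{\mathcal N}(m(x),m(y))\Big).$$

The first two terms are the inverse degrees found in [18]. The third carries the cluster tree of $f$.

The last result is deterministic and needs none of the assumptions above. Write $\deg(S)$ for the sum of the weighted degrees over $S$.

**Theorem 6 (stability).** *Let $c,c'$ be positive conductances on the edges of a finite connected graph, with $|\log(c'/c)|\le\varepsilon$. Let $S$ be a nonempty set of vertices and $y\notin S$. Let $\omega,\omega'$ be the laws of the first vertex of $S$ visited by the two walks started at $y$. Then*
$$\sum_{x\in S}\Big(\sqrt{\omega(x)}-\sqrt{\omega'(x)}\Big)^2\le\frac{\varepsilon^2D}4,\qquad D=1+\varepsilon+\tfrac12\log\big(R(y,S)\deg(S)\big),$$
*where $R$ and $\deg$ refer to $c$. Moreover $|\omega(g)-\omega'(g)|\le\frac\varepsilon2\sqrt D$ for every $g:S\to[0,1]$.*

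## 5 Examples

**Width of the transition.** In Theorem 2(b), suppose that $|x_a-a|=o(\sqrt\beta)$. With the eigenvalues taken at $s_a$,
$$\log\frac q{1-q}=\frac{2p(a)}\beta-\log(nh^2)-\log\Big(\frac{\sigma f(a)}2(\pi\beta)^{d/2-1}\sqrt{\frac{\lambda_1}{\lambda_2\cdots\lambda_d}}\Big)+o(1).$$
A cluster therefore disappears along a logistic curve, within a window of order one in $1/\beta$.

**Random labels.** Let $nh^{d+2}/\log n\to\infty$, and draw $S$ uniformly from $\mathcal X\cap\Gamma$ with $1\ll|S|\ll nh^2$. Then (D) holds by Bernstein's inequality. For a mode $a$ interior to $\Gamma$, the total conductance from $a$ to $S$ is $e^{o(1/\beta)}|S|f(a)^{2/\beta}/(nh^2)$ in probability. The role of the threshold is now played by $\frac\beta2\log(nh^2/|S|)$.

**Sharpness of Theorem 6.** We use a biased tree in the spirit of [2]. Let $y$ be the root and $S$ the leaves of a binary tree of depth $N$ with unit conductances, so that $D\le1+\varepsilon+\frac N2\log2$. Multiply left edges by $e^\varepsilon$ and right edges by $e^{-\varepsilon}$.

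The $N$ bits of the exit leaf are independent. Each is "left" with probability $(e^\varepsilon+r)/(e^\varepsilon+e^{-\varepsilon}+2r)$, where $r\le e^\varepsilon$ is the resistance of a subtree. As $\varepsilon\to0$, the left side in Theorem 6 is thus at least $(1+o(1))\varepsilon^2N/16$.

## 6 Proofs

Constants $c,C$ do not depend on $n$, and all error terms are uniform in the points involved.

### 6.1 Background on networks and Morse functions

For conductances $c_{xy}$, put $\deg(x)=\sum_yc_{xy}$ and $P(x,y)=c_{xy}/\deg(x)$. The energy is
$$E(\varphi,\psi)=\tfrac12\sum_{x,y}c_{xy}(\varphi(x)-\varphi(y))(\psi(x)-\psi(y))=\sum_x\deg(x)\,\varphi(x)\,(\psi-P\psi)(x).\tag{3}$$

We use the following case of the Brascamp–Lieb inequality [5]. If $\nu\propto e^{-V}dx$ on a convex set on which $\nabla^2V\succeq\lambda I$, then $\operatorname{Var}_\nu\varphi\le\lambda^{-1}\int|\nabla\varphi|^2d\nu$.

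Near a pass $s$ we use orthonormal coordinates $z$, centered at $s$, in which
$$U=U(s)+\tfrac12\Big(-\lambda_1z_1^2+\sum_{i\ge2}\lambda_iz_i^2\Big)+O(|z|^3).$$
For small $\rho$, the set $\{U\le U(s),\ 0<|z|\le2\rho\}$ splits into two parts $V^\pm\subset\{\pm z_1\ge c|z|\}$. Each part $V^\pm$ lies in the basin of the corresponding endpoint $s^\pm$. Indeed, it misses the stable manifold of $s$, so its descent lines leave a fixed neighborhood of $s$ close to the unstable branch on that side, and basins are open.

Call a set $A$ of modes a *massif* if it is the set of modes of a component of some $\{U<t\}$. Singletons are massifs, and so is the set $\mathcal M$ of all modes. Two massifs are nested or disjoint. For $A\ne\mathcal M$, let $t_A$ be the largest such $t$, and let $W_A$ be the corresponding component.

By the Morse lemma, closures of distinct components of $\{U<t_A\}$ meet only at passes. Let $\Sigma_A$ be the nonempty set of passes where $\overline{W_A}$ meets another such closure. We orient them so that $s^+\in A$ and $s^-\notin A$. Put
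$$\kappa_A=\sum_{s\in\Sigma_A}\kappa_s\asymp\beta^{d/2-1}e^{-2t_A/\beta},\qquad S_A=\{x\in S:m(x)\in A\},\qquad\ell_A=\sum_{x\in S_A}\ell_x,$$
with $\Sigma_{\mathcal M}=\emptyset$ and $\kappa_{\mathcal M}=0$. Any other pass with exactly one endpoint in $A$ lies strictly above the level $t_A$. Summing the equations for $v$ over $A$ therefore gives
$$\sum_{x\in S_A}\ell_x\big(g(x)-v(m(x))\big)=\sum_{s\in\Sigma_A}\kappa_s\big(v(s^+)-v(s^-)\big)+o(\kappa_A).\tag{4}$$

### 6.2 Proof of Theorem 6

Interpolate by $c^t=c^{1-t}(c')^t$ for $t\in[0,1]$, so that $|\dot c^t|\le\varepsilon c^t$. We work at a fixed $t$ and drop it from the notation. Let $u$ be the harmonic extension of any $g:S\to\mathbb R$.

Let $G$ be the Green function. It vanishes on $S$, and $E(G,\varphi)=\varphi(y)$ for every $\varphi$ vanishing on $S$. Thus $G(y)=R(y,S)$, and $G(x)\deg(x)$ is the expected number of visits to $x$ before absorption.

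Differentiate the identity $E(u,\varphi)=0$ in $t$, and then take $\varphi=G$. Writing $\nabla$ for differences along edges, we obtain $\dot u(y)=-\sum_e\dot c_e\nabla u\,\nabla G$. By Cauchy–Schwarz,
$$\dot u(y)^2\le\varepsilon^2\Big(\sum_{e=xx'}c_e\big(G(x)+G(x')\big)(\nabla u)^2\Big)\Big(\sum_{e=xx'}\frac{c_e(\nabla G)^2}{G(x)+G(x')}\Big),$$
where edges on which $G$ vanishes are omitted. The first sum is the expected quadratic variation of $u$ along the walk. Since $u$ along the walk is a martingale, this sum equals $\operatorname{Var}_\omega g$.

For the second sum, let $V=\{G>0\}$ and $j(x)=G(x)\sum_{x'\in S}c_{xx'}$. Edges leaving $V$ end in $S$, and they contribute the total current $\sum_xj(x)=1$. For edges inside $V$ we use
$$\frac{(a-b)^2}{a+b}\le\tfrac12(a-b)\log\frac ab.$$
Testing with $\varphi=\mathbf 1_V\log G$ and applying Jensen's inequality gives
$$\sum_{e\subset V}c_e\nabla G\,\nabla\log G=\sum_{x\in V}j(x)\log\frac{G(y)}{G(x)}\le\log\big(R(y,S)\deg(S)\big).$$
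Along the interpolation, $R(y,S)\deg(S)$ grows by a factor at most $e^{2\varepsilon}$. Hence
$$\dot u(y)^2\le\varepsilon^2D\operatorname{Var}_\omega g.$$

If $0\le g\le1$, the variance is at most $1/4$, and integrating in $t$ proves the second claim. Taking $g=\dot\omega/\omega$ on the support of $\omega$ gives $\sum\dot\omega^2/\omega\le\varepsilon^2D$. So $t\mapsto\sqrt{\omega}$ has speed at most $\frac\varepsilon2\sqrt D$ in $\ell^2(S)$, which proves the first claim. ∎

### 6.3 A reference walk

Choose $r_0>0$ with $k(r_0)>0$, and tile $\mathbb R^d$ by *cells*, cubes of side $r_0h/(10\sqrt d)$. Since $nh^d/\log n\to\infty$, Bernstein's inequality and Borel–Cantelli show that almost surely every cell $Q\subset\Omega$ contains $(1+o(1))n\int_Qf$ points. In particular, the edges of length at most $r_0h$ connect $\mathcal X$. Under either (D) or (S) we also have $|S|=o(nh^2)$.

**Lemma 7.** *Almost surely there are conductances $c_{xy}$, on the same edges as $w_{xy}$, with*
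$$|\log(w/c)|=o\big((1/\beta+\log n)^{-1/2}\big)$$
*and with the following properties. For $x\in\mathcal X\cap\Omega_0$, we have $\deg(x)=(1+o(1))\ell_x$ and $P(x,y)\le C/(nh^d)$. Moreover, with $b=\nabla U(x)/\beta$, every $\psi\in C^3$ satisfies at $x$*
$$\frac{P\psi-\psi}{\sigma h^2}=\tfrac12\Delta\psi-b\cdot\nabla\psi+o\big((1+|b|)|\nabla\psi|+|\nabla^2\psi|\big)+O\Big(h\sup_{B(x,h)}|\nabla^3\psi|\Big).\tag{5}$$

*Proof.* Define $c_{xy}$ by replacing $\hat f$ with $f$ in $w_{xy}$ and multiplying by $\alpha_x\alpha_y$. We choose weights $\alpha_y=1+o((1/\beta+\log n)^{-1/2})$ such that
$$\frac1{nh^d}\sum_{y\in\mathcal X}\alpha_y\frac{F(y)}{f(y)}=\frac1{h^d}\int F+o(h)\tag{6}$$
for all functions
$$F(y)=k\Big(\frac{|y-x|}h\Big)\,\Phi\Big(\frac{y-x}h\Big)\Big(\frac{f(y)}{f(x)}\Big)^{1/\beta},$$
where $x\in\mathcal X\cap\Omega_0$, $\beta\in[h,1]$ and $\Phi$ is a monomial of degree at most two. These functions are uniformly bounded.

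Under (D), take $\alpha\equiv1$. Apply Bernstein's inequality conditionally on $x$, with a union bound over $x$ and over a grid of mesh $1/n$ for $1/\beta$. The error in (6) is $O(\sqrt{\log n/(nh^d)})=o(h)$.

Under (S), we use a standard least-squares quadrature. Put $\eta=n^{-\gamma/(2d)}$, and fix an integer $p$ with $\eta^{p+1}=o(h)$. This is possible because $h\ge n^{-1/d}$. Tile space by cubes $T$ of side $\eta h$. For $T\subset\Omega$, let $P_0=1,P_1,\dots$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform law on $T$. By Bernstein's inequality, the matrices
$$M_{ij}=\frac1{n|T|}\sum_{y\in\mathcal X\cap T}\frac{P_i(y)P_j(y)}{f(y)}$$
are all $I+O(\varepsilon')$, where $\varepsilon'=\sqrt{\log n/(n|T|)}\le\beta n^{-\gamma/4}\sqrt{\log n}$.

Set $\alpha=\sum_j(M^{-1})_{j0}P_j=1+O(\varepsilon')$ on each such $T$, and $\alpha=1$ elsewhere. The weights $\alpha_y/(nf(y))$ are positive and integrate polynomials of degree $p$ exactly on $T$. Replacing $U$ by its quadratic Taylor polynomial at $x$ changes $F$ by $O(h^3/\beta)$. The result is a function of $(y-x)/h$ with bounded derivatives of every order. So on each $T$ the function $F$ is within $O(\eta^{p+1}+h^3/\beta)=o(h)$ of a polynomial of degree $p$. This proves (6).

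The bound on $\log(w/c)$ now follows from the hypothesis on $\hat f$. For $|z|\le1$, the function $(f(x+hz)/f(x))^{1/\beta}$ is $1+o(1)$, and its odd part in $z$ is $-(1+o(1))h\,z\cdot b+O(h^3/\beta)$. Thus (6) gives the claims on $\deg$ and $P$. It also shows that one step has mean $-\sigma h^2(b+o(1+|b|))$ and second moment $\sigma h^2(I+o(1))$. Taylor's formula yields (5). ∎

Using a path of short edges, we see that $R(y,S)\deg(S)\le Cn^3e^{C/\beta}$. By Theorem 6, replacing $w$ with $c$ changes $u$ by $o(1)$ uniformly. By Rayleigh monotonicity, it changes resistances by a factor $1+o(1)$. **From now on we work with $c$**, and $(Y_j)$ denotes its walk.

Applying (5) to $e^{U/\beta}$ and to $U$ gives, on $\Omega_0$,
$$Pe^{U/\beta}-e^{U/\beta}\le\frac{\sigma h^2}\beta\Big(C-\frac{|\nabla U|^2}{4\beta}\Big)e^{U/\beta},\qquad PU-U\le\sigma h^2\Big(C-\frac{|\nabla U|^2}{2\beta}\Big).\tag{7}$$

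### 6.4 The solution is flat on each basin

Put $\tilde u=Pu$. This function takes values in $[0,1]$ and equals $u$ off $S$.

**Lemma 8.** *Let $\vartheta$ be a possibly randomized stopping time with $\mathbb E_y\vartheta=O(h^{-2})$, such that $Y_j\in\Omega_0$ for $j<\vartheta$. Then $\tilde u(y)=\mathbb E_y\tilde u(Y_\vartheta)+o(1)$.*

*Proof.* On $\Omega_0$ we have
$$|P\tilde u-\tilde u|(x)=|P(\tilde u-u)|(x)\le C\,|S\cap B(x,h)|/(nh^d).$$
Under (D) this is $o(h^2)$, and optional stopping concludes.

Under (S), we bound the time spent near a point $x_0\in S$. Let $\varrho=(|x-x_0|^2+C_1^2h^2)^{1/2}$ and $\psi=\varrho^\gamma$. Since $d\ge2$, we have $\Delta\psi\ge\gamma^2\varrho^{\gamma-2}$, and also $|\nabla^j\psi|\le C\varrho^{\gamma-j}$. For $C_1$ large, (5) gives
$$P\psi-\psi\ge\sigma h^2\big(\tfrac14\gamma^2\varrho^{\gamma-2}-C\varrho^{\gamma-1}/\beta\big)\ge ch^\gamma\mathbf 1_{B(x_0,h)}-Ch^2\beta^{-2}.$$
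For the last inequality, treat $\varrho\le c\beta$ and $\varrho>c\beta$ separately. By optional stopping, the expected number of visits to $B(x_0,h)$ before $\vartheta$ is at most $Ch^{-\gamma}\beta^{-2}\le Cn^{\gamma/2}\beta^{-2}$. This is $o(nh^d)$, as required. ∎

**Lemma 9.** *There are numbers $u_m\in[0,1]$, one for each mode, with the following properties.*

*(a) We have $\tilde u=u_m+o(1)$ on every compact subset of the basin of $m$ contained in $\{U<t_0\}$.*

*(b) If $y\in V^\pm$ is within distance $\rho$ of the pass $s$, then*
$$|\tilde u(y)-u_{s^\pm}|\le Ce^{-(U(s)-U(y))/\beta}+o(1).$$

*Proof. Step 1: mixing near a mode.* Let $\Lambda\subset\Omega_0$ be a cube made of cells and centered within $h$ of $m$. We let its side tend to a constant so small that $\nabla^2U\succeq cI$ on $\Lambda$. Consider the walk in continuous time, with the jumps out of $\Lambda$ suppressed. Its reversible law is $\Pi\propto\deg$. Its Dirichlet form $\mathcal E$ is the energy of the edges inside $\Lambda$, divided by $\deg(\mathcal X\cap\Lambda)$.

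Let $\nu\propto f^{2/\beta}dx$ on $\Lambda$. Since $h=o(\beta)$, we have $\Pi(x)\asymp\nu(Q)/|\mathcal X\cap Q|$ for $x$ in the cell $Q$.

Given $\varphi$ on $\mathcal X\cap\Lambda$, let $\bar\varphi$ be the combination of its cell averages by a partition of unity. We take the element attached to a cell to be supported on the cells touching it, with gradient $O(1/h)$. Any two points whose cells touch a common cell are joined with conductance $\asymp f^{2/\beta}/(n^2h^{d+2})$, and each cell has $\asymp nh^d$ points. Jensen's inequality therefore gives
$$h^2\int|\nabla\bar\varphi|^2d\nu+\sum_Q\frac1{|\mathcal X\cap Q|}\sum_{x\in\mathcal X\cap Q}\int_Q(\varphi(x)-\bar\varphi)^2d\nu\le C\,\mathcal E(\varphi).$$

We apply two inequalities to $\bar\varphi$. The first is Brascamp–Lieb. The second is
$$\int_\Lambda\bar\varphi^2\le Cr^2\int_\Lambda|\nabla\bar\varphi|^2+Cr^{-d}\Big(\int_\Lambda|\bar\varphi|\Big)^2\qquad(r\le1),$$
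which follows from the Poincaré inequality on subcubes of side $\asymp r$. With $K=e^{C/\beta}$ and norms taken in $\Pi$, we obtain
$$\operatorname{Var}_\Pi\varphi\le\frac{C\beta}{h^2}\mathcal E(\varphi),\qquad\|\varphi\|_2^2\le\frac{Kr^2}{h^2}\mathcal E(\varphi)+Kr^{-d}\|\varphi\|_1^2\quad(h\le r\le1).\tag{8}$$

We now follow Nash's argument. Start in a small ball $B(m,\rho')$, take one step, and then run the suppressed walk. Its density $F_t$ with respect to $\Pi$ satisfies $\|F_0\|_2^2\le Kh^{-d}$ and $\frac d{dt}\|F_t\|_2^2=-2\mathcal E(F_t)$.

By (8), $\|F_t\|_2^2$ decays at rate at least $h^2/(Kr^2)$ as long as it exceeds $2Kr^{-d}$. Sum over dyadic $r$ between $h$ and $1/K$. After a time $O(h^{-2})$ we then have $\|F_t\|_2^2\le CK^{d+1}$; if $h\ge1/K$, this holds at time zero. The first inequality in (8) now gives $\|F_T-1\|_2\to0$ at $T=C_2h^{-2}$, for $C_2$ large.

Choose $\rho'$ and $\eta>0$ so that $U\le U(m)+\eta$ on $B(m,2\rho')$ and $U\ge U(m)+2\eta$ near $\partial\Lambda$. By (7), the function $e^{(U-U(m))/\beta}$ has drift at most $Ch^2/\beta$ on $\Lambda$. So the true walk leaves $\Lambda$ before time $T$ with probability at most $e^{-2\eta/\beta}(e^{\eta/\beta}+C/\beta)=o(1)$.

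Put $u_m=\Pi(\tilde u)$. Lemma 8, applied to the walk stopped at time $T$ or on leaving $\Lambda$, proves (a) on $B(m,\rho')$.

*Step 2: descent.* Given a compact set as in (a), the flow $\dot x=-\nabla U$ maps it into $B(m,\rho'/2)$ at some fixed time $T_1$. One step of the walk has mean $-\frac{\sigma h^2}\beta(\nabla U+o(1))$. Over $T_1\beta/(\sigma h^2)$ steps, its martingale part has variance $O(\beta)$. By the inequalities of Doob and Gronwall, with probability $1-o(1)$ the walk stays within $o(1)$ of the flow line. It then remains in $\Omega_0$ and ends in $B(m,\rho')$. Lemma 8 and Step 1 prove (a).

*Step 3: leaving a pass.* Near $s$ we have $|\nabla U|^2\ge c(U(s)-U)$. Stop the walk when $|Y-s|>\rho$ or $U(Y)>U(s)-C_3\beta$. For $C_3$ large, (7) shows that until then $e^{U/\beta}$ is a supermartingale and $U$ has drift at most $-h^2$.

The stopping time therefore has mean $O(h^{-2})$, and the second alternative has probability at most $e^{C_3-(U(s)-U(y))/\beta}$. Before stopping, the walk is at distance at least $c\sqrt\beta\gg h$ from $s$, so it cannot jump between $V^+$ and $V^-$. Unless the second alternative occurs, it stops in $V^\pm\cap\{|z|\ge\rho\}$, which is a compact subset of the basin of $s^\pm$. Lemma 8 and (a) prove (b). ∎

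### 6.5 The current through the passes

For a massif $A$, let
$$J_A=\sum_{x\in S_A}\deg(x)\big(g(x)-\tilde u(x)\big)$$
be the current entering the graph at the labels attached to $A$.

**Lemma 10.** *We have $J_{\mathcal M}=0$, and for every other massif,*
$$J_A=\sum_{s\in\Sigma_A}\kappa_s(u_{s^+}-u_{s^-})+o(\kappa_A).$$

*Proof.* The first claim is the identity $E(1,u)=0$. For the second, put $t=t_A$. We compute $E(\varphi,u)$ in two ways for a smoothed indicator $\varphi$ of $W_A$.

*The test function.* Fix $M\ge10$. Let $\zeta$ be smooth and even, equal to $1$ on $[0,M-1]$, nonincreasing on $[M-1,M]$ and zero beyond $M$. For $s\in\Sigma_A$, put
$$\theta(r)=\frac1Z\int_{-\infty}^r\zeta(r')e^{-\lambda_1r'^2}dr',$$
with $Z$ chosen so that $\theta(\infty)=1$. Then $Z\to\sqrt{\pi/\lambda_1}$ as $M\to\infty$.

Shrink $\rho$ so that the balls $B(s,2\rho)$ are disjoint and miss all descent lines issued from $\Gamma$. Outside the balls $B(s,\rho/2)$, $s\in\Sigma_A$, the set $\overline{W_A}$ is at positive distance from the rest of $\{U\le t\}$. Hence, for a small fixed $\eta$, the part of $\{U<t+\eta\}$ outside these balls splits into a piece close to $\overline{W_A}$ and a piece close to the rest.

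Let $\Theta$ be $1$ on the first piece and $0$ on the second. On $B(s,\rho)\cap\{U<t+\eta\}$, let $\Theta=\theta(z_1/\sqrt\beta)$. These definitions agree on the overlaps for small $\eta$ and $\beta$, because $V^\pm\subset\{\pm z_1\ge c|z|\}$. Finally, put
$$\varphi=\chi\Big(\frac{U-t}\beta-L\Big)\Theta,\qquad L=(d+1)\log\frac1\beta,$$
where $\chi$ is a smooth cutoff equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

*First computation.* Let $x\in S$ with $U(x)\le t+L\beta$. The function $\Theta$ is constant along the descent line of $x$, so $\varphi(x)=\mathbf 1_{m(x)\in A}$. Since $|S|=o(nh^2)$, the other labels have total degree at most $Ce^{-2t/\beta-2L}=o(\kappa_A)$. By (3),
$$E(\varphi,u)=J_A+o(\kappa_A).\tag{9}$$

*Second computation.* We also have
$$E(\varphi,u)=\sum_xu(x)\deg(x)(\varphi-P\varphi)(x).$$
By (5), $|P\varphi-\varphi|\le Ch^2\beta^{-2}$. The points with $U\ge t+(L-1)\beta$ therefore contribute at most $C\beta^{-2}e^{-2t/\beta-2L}=o(\kappa_A)$.

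At any other point, $P\varphi-\varphi=P\Theta-\Theta$. This vanishes unless the point lies in $B(s,\rho)$ for some $s\in\Sigma_A$, with $\xi=z/\sqrt\beta$ satisfying $|\xi_1|\le M+1$. In that case $|\xi|^2\le C\log(1/\beta)$, so the cubic term in $U/\beta$ is $o(1)$. Since
$$\tfrac12\theta''(\xi_1)+\lambda_1\xi_1\theta'(\xi_1)=\frac1{2Z}e^{-\lambda_1\xi_1^2}\zeta'(\xi_1),$$
Lemma 7 gives, for fixed $M$,
$$\deg(x)(\varphi-P\varphi)(x)=\frac{\sigma e^{-2t/\beta}}{2\beta Z\,nf(s)}\;e^{-\sum_{i\ge2}\lambda_i\xi_i^2}\big(-\zeta'(\xi_1)+o(1+|\xi|)\big).$$

Cells have side $o(\sqrt\beta)$. By the cell counts, sums over the sample are Riemann sums for $nf(s)\beta^{d/2}\int d\xi$. The error term thus contributes $o(\kappa_s)$. The main term is a positive measure on $\{M-1\le\xi_1\le M\}$ minus a positive measure on the mirror slab. Each has mass
$$(1+o(1))\frac{\sigma e^{-2t/\beta}\beta^{d/2-1}\pi^{(d-1)/2}}{2Z\sqrt{\lambda_2\cdots\lambda_d}}=(1+o(1))\frac{\sqrt{\pi/\lambda_1}}Z\,\kappa_s.$$

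On the part of these slabs where $\sum_{i\ge2}\lambda_i\xi_i^2\le\lambda_1M^2/2$, we have $U\le t-cM^2\beta$, and there are no labels. There, Lemma 9(b) gives $|u-u_{s^\pm}|\le Ce^{-cM^2}+o(1)$. The rest of the slabs carries a fraction of the mass that vanishes as $M\to\infty$. Combining this with (9),
$$\limsup_{n\to\infty}\frac1{\kappa_A}\Big|J_A-\sum_{s\in\Sigma_A}\kappa_s(u_{s^+}-u_{s^-})\Big|\le\epsilon(M),$$
where $\epsilon(M)\to0$ as $M\to\infty$. The left side does not depend on $M$, so it is zero. ∎

### 6.6 Proof of Theorem 1

By Lemma 9(a), it suffices to show that $e_m=u_m-v(m)\to0$ for every mode. That lemma and the degree estimate also give
$$J_A=\sum_{x\in S_A}\ell_x\big(g(x)-u_{m(x)}\big)+o(\ell_A).$$
Comparing Lemma 10 with (4), we obtain for every massif
$$\sum_{s\in\Sigma_A}\kappa_s(e_{s^+}-e_{s^-})+\sum_{x\in S_A}\ell_xe_{m(x)}=o(\kappa_A+\ell_A).\tag{10}$$

Pass to a subsequence along which every $e_m$ converges. Suppose that the largest limit $e^*$ is positive, and let $\mathcal M^*$ be the set of modes attaining it. Among the maximal massifs contained in $\mathcal M^*$, choose $A$ with the smallest $t_A$, where $t_{\mathcal M}=\infty$.

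In (10), the differences $e_{s^+}-e_{s^-}$ have nonnegative limits and $e_{m(x)}\to e^*$. Hence $\ell_A=o(\kappa_A+\ell_A)$. Since $S$ is nonempty, this rules out $A=\mathcal M$. The conductances $\kappa_s$ for $s\in\Sigma_A$ are all comparable to $\kappa_A$, so (10) also forces $s^-\in\mathcal M^*$ for each of these passes.

Let $A'$ be the maximal massif in $\mathcal M^*$ containing such an $s^-$. Then $t_{A'}\ge t_A$. A strict inequality would give $A'\supsetneq A$, so $t_{A'}=t_A$, and the same argument applies to $A'$.

Iterating, we find that $\mathcal M^*$ contains all the modes of the component of $\{U\le t_A\}$ that contains $W_A$. These form a massif strictly larger than $A$, which is a contradiction. Hence $e^*\le0$. The same argument applies to $-e$. ∎

### 6.7 Proofs of the remaining results

**Theorem 2.** By Theorem 1, we only have to determine $v$, for arbitrary $g$. We have
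$$-\tfrac\beta2\log\kappa_s\to U(s),\qquad-\tfrac\beta2\log\ell_{x_a}\to U(a)+\tau.$$
If $a$ is the densest mode of a massif $A$, then $\ell_A=(1+o(1))\ell_{x_a}$. For a mode $a$ of finite prominence, let $A_a$ be the massif containing $a$ with $\Sigma_{A_a}=\{s_a\}$. Its densest mode is $a$.

If $p(a)<\tau$, then $\ell_{A_a}=o(\kappa_{s_a})$. By (4), the values of $v$ at the two endpoints of $s_a$ differ by $o(1)$. Thus $v$ is asymptotically constant on each ToMATo group.

If $\tau<p(a)<\infty$, then $\kappa_{s_a}=o(\ell_{x_a})$, and (4) for $A_a$ gives $v(a)=g(x_a)+o(1)$. For the global mode, the same conclusion follows from (4) for $\mathcal M$. This proves (a).

If $p(a)=\tau<\infty$, the other modes of $A_a$ have smaller prominence, so $A_a$ lies in the group of $a$. Then (4) reads
$$\ell_{x_a}\big(g(x_a)-v(a)\big)=\kappa_{s_a}\big(v(a)-v(a')\big)+o(\ell_{x_a}+\kappa_{s_a}).$$
The mode $a'$ lies in another group, on which $v$ has just been determined. Solving for $v(a)$ proves (b). ∎

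**Corollary 3.** Theorem 2 applies along every convergent sequence of thresholds, which gives the uniformity. Along a sequence tending to $p(a)$, it shows with the law of large numbers that $H$ equals the stated $f$-measure times $-q\log q-(1-q)\log(1-q)$, up to $o(1)$. This last function has maximum $\log2$, at $q=1/2$. That value of $q$ is attained: $q$ is continuous in $\tau$, tends to $1$ for fixed $\tau<p(a)$, and tends to $0$ for fixed $\tau>p(a)$. ∎

**Corollary 4.** For some $\eta'>0$, each mode of $W$ is joined to $x$ in $\mathcal N$ by a path of resistance at most $e^{2(t-\eta')/\beta}$. This bounds the Green function of the absorbed walk on $\mathcal N$ at these modes.

An edge from a mode of $W$ to a vertex outside $W$ comes from a pass or a label at level at least $t$. Since $|S|=o(nh^2)$, these edges have total conductance at most $Ce^{-2t/\beta}$. The expected number of times the walk leaves $W$ through them is thus at most $Ce^{-2\eta'/\beta}$. So $v\to g_W$ on the modes of $W$, and Theorem 1 concludes. ∎

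**Theorem 5.** Take any sequence of pairs $x\ne y$, with $S=\{x,y\}$ and $g=\mathbf 1_{\{x\}}$. The current in the graph is
$$I=\frac1{R(x,y)}=\deg(x)\big(1-\tilde u(x)\big)=\deg(y)\,\tilde u(y).$$
The current in $\mathcal N$ is
$$I_0=\Big(\frac1{\ell_x}+\frac1{\ell_y}+R_{\mathcal N}(m(x),m(y))\Big)^{-1}=\ell_x\big(1-v(m(x))\big)=\ell_y\,v(m(y)).$$
By Lemma 9(a) and Section 6.6, $I-I_0=o(\min(\ell_x,\ell_y))$. This settles the case $m(x)=m(y)$.

Otherwise, let $A$ be the largest massif containing $m(x)$ but not $m(y)$. Then $J_A=I$, so Lemma 10 and (4) give $I-I_0=o(\kappa_A)$. The two modes are joined by passes of level at most $t_A$, so $R_{\mathcal N}(m(x),m(y))\le C/\kappa_A$. Thus $I_0\ge c\min(\ell_x,\ell_y,\kappa_A)$, and $I=(1+o(1))I_0$. ∎

## 7 Conclusion

At low temperature, the walk misses an absorbing mode precisely when its prominence is below $\frac\beta2\log(nh^2)$, and it sends that mode's basin where ToMATo would. One linear system thus performs both the hill-climbing and the persistence simplification. For fixed absorbing points, its output is stable under sup-norm perturbations of the log-density. For single-point cores, this explains how to choose the temperature and what the entropy curve shows.

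The results are asymptotic on a logarithmic scale, and we have not tested them numerically. They do not describe the thin layers around the basin boundaries, nor nearest neighbor graphs of bounded degree.
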